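\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,cite,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{Distributed Computation for the Sylvester Equation with Order-Optimal State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an absolute constant, how many states an agent needs in order to solve the Sylvester equation $AX+XB=C$, $X\in\R^{m\times r}$, by a linear flow over a given network. Each agent knows some rows of $A$ and some columns of $B$ and $C$, and must output the whole solution. The least squares algorithm of Deng, Zeng and Hong uses more than $4mr$ states per agent on every graph. We replace consensus by a linear network code and show that, for balanced partitions, $\Theta(mr/\kappa)$ states are necessary and sufficient, where $\kappa$ is the vertex connectivity of the graph. Our algorithm converges exponentially to a least squares solution, with an explicit rate, for all data and all initial states. For arbitrary partitions, its family of codes matches any linear solver within a factor of $15$ at every agent simultaneously. We also treat unknown graphs, the exact solution case and separable regularization.
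\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization allows a network to solve a problem whose data no single agent holds, and both discrete-time and continuous-time methods are well developed \cite{nedic,gharesifard}. Most of them rest on consensus: every agent keeps a copy of the unknown, and neighbors drive their copies together. The data of an agent then shrink as the network grows, but its state does not.

This matters for the Sylvester equation $AX+XB=C$, a basic tool in stability analysis, pole assignment and model reduction \cite{simoncini}, because the unknown $X\in\R^{m\times r}$ is a whole matrix. Following work on $Ax=b$ \cite{mou,shi} and $AXB=F$ \cite{zeng}, Deng, Zeng and Hong \cite{deng} considered $n$ agents, of which agent $i$ knows $m_i$ rows of $A$ and $r_i$ columns of $B$ and $C$. Their main theorem gives a saddle-point flow that converges exponentially to a least squares solution over any undirected connected graph. It uses $4mr+2m_ir+mr_i$ states at agent $i$. When $m=r$, this exceeds the size of the entire data set $(A,B,C)$.

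Later work has refined the convergence theory. An explicit exponential rate is given in \cite{cheng20}, and a linearly convergent iteration with locally chosen scalings in \cite{cheng24}. Consensus-projection flows and their rate limits are studied in \cite{dhas}; for the present partition with $m=r=n$, they use $n^2(n+1)$ states per node. Equations whose data are sums of local terms are treated in \cite{srivastava}, and Lyapunov equations of this kind in \cite{malladi}, with two full matrices per agent. Small states are obtained in \cite{wang} and in the double-layer flow of \cite{dhas}, but with other partitions, many more nodes, and only a part of the solution at each node. To our knowledge, for the problem of \cite{deng}, neither a flow with $o(mr)$ states per agent nor a lower bound on the state dimension was known.

This paper supplies both. Let $s^*$ be the least possible value of the largest state dimension in a linear distributed solver, let $\kappa$ be the vertex connectivity of the graph, and let $q=\max_i(m_ir+mr_i)$. We prove that on every connected graph
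\begin{equation}\label{headline}
\max\Big\{\frac{mr}{2\kappa},\frac q3\Big\}\le s^*\le 3\Big\lceil\frac{2mr}{\kappa}\Big\rceil+q .
\end{equation}
For equal blocks $q=2mr/n$, so $s^*=\Theta(mr/\kappa)$. On complete graphs, the saving over \cite{deng} is a factor of order $n$. The contributions are as follows.
\begin{itemize}
\item We give a least squares flow in which each agent holds a coded share of the unknown and decodes the solution from its neighbors. It retains the convergence conclusions of \cite[Theorem 1]{deng}, needs no gain condition, and attains the upper bound in \eqref{headline}. The code comes from random edge weights and can be learned while the flow runs.
\item We prove an explicit rate. For normalized data and suitable gains, it is proportional to the smallest positive singular value $\sigma$ of the Sylvester operator. The rate of the least squares flow of \cite{deng} is $O(\sigma^2/n)$.
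\item We prove lower bounds for all linear solvers. They give the left side of \eqref{headline} and show that our construction is optimal within a factor of $15$ at every agent simultaneously.
\end{itemize}

Several tools are borrowed. The codes come from the rubber-band embeddings of Linial, Lov\'asz and Wigderson \cite{llw}, the orthogonal representations of \cite{lss}, and the dominating set packings of Censor-Hillel, Ghaffari and Kuhn \cite{cgk}. The last paper also relates vertex connectivity to the throughput of coded broadcast. Random coefficients and transmitted coding vectors are standard in network coding \cite{ho}, as are rank bounds across cuts \cite{koetter,park}. Coding has been used in optimization against stragglers \cite{karakus}, where the data rather than the state are encoded. The gain from $\sigma^2$ to $\sigma$ is the heavy-ball effect \cite{polyak}, and square-root speedups are known for decentralized iterations with affine constraints \cite{yarmoshik}. What is new is a convergent one-hop flow on coded states, together with the proof that its size is optimal.

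Section \ref{sec:pre} collects preliminaries, and Section \ref{sec:form} formulates the problem and constructs the codes. Sections \ref{sec:ls} and \ref{sec:reg} present the algorithms and their analysis. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:disc} gives a comparison and examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, $M^+$ is the pseudoinverse and $\sigma_+(M)$ is the smallest positive singular value. The symbols $\vc$, $\col$ and $\otimes$ denote vectorization, vertical stacking and the Kronecker product.

Let $\G$ be an undirected graph on $\V=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\N_i$, and put $\bar\N_i=\N_i\cup\{i\}$. Given symmetric edge weights $a_{ij}$, its Laplacian maps $x$ to the vector with entries $\sum_{j\in\N_i}a_{ij}(x_i-x_j)$. A \emph{separator} is a vertex set whose removal leaves at least two components. The graph is \emph{$k$-connected} if $n>k$ and every separator has at least $k$ vertices. The largest such $k$ is the vertex connectivity $\kappa$. A \emph{connected dominating set} is a vertex set that induces a connected subgraph and meets every $\bar\N_i$. For numbers $w_i$ and $U\subset\V$, we write $w(U)=\sum_{i\in U}w_i$.

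The next three results are quoted from the literature. The proof of \eqref{headline} does not use them.

\begin{lemma}[Theorem 1.1 in \cite{cgk} and the statement following it]\label{lem:cgk}
A $k$-connected graph has $k$ connected dominating sets, not necessarily distinct, such that each vertex lies in $O(\log n)$ of them.
\end{lemma}

\begin{lemma}[see \cite{lss}]\label{lem:lss}
The vertices of a $k$-connected graph can be assigned vectors in $\R^{n-k}$ such that distinct nonadjacent vertices receive orthogonal vectors and any $n-k$ of the vectors are linearly independent.
\end{lemma}

\begin{lemma}[Theorem 3.1 in \cite{brezis}]\label{lem:brezis}
Let $\mathcal A$ be maximal monotone on a Euclidean space. For $z(0)\in\mathrm{dom}\,\mathcal A$, the inclusion $\dot z\in-\mathcal Az$ has a unique Lipschitz solution, which stays in $\mathrm{dom}\,\mathcal A$. The least norm of an element of $\mathcal Az(t)$ is nonincreasing, and so is the distance between any two solutions.
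\end{lemma}

\section{Problem Formulation}\label{sec:form}

Consider
\begin{equation}\label{se}
AX+XB=C,\qquad A\in\R^{m\times m},\quad B\in\R^{r\times r},\quad C\in\R^{m\times r},
\end{equation}
with the partition of \cite{deng}:
\[
A=\col\{A_1,\dots,A_n\},\qquad B=[B_1,\dots,B_n],\qquad C=[C_1,\dots,C_n].
\]
Agent $i$ knows $A_i$, which has $m_i\ge1$ rows, and $B_i,C_i$, which have $r_i\ge1$ columns. Put
\[
S=I_r\otimes A+B^\top\otimes I_m,\qquad c_i=\vc(C_i),\qquad c=\vc(C),\qquad q_i=m_ir+mr_i,
\]
and let $\sigma=\sigma_+(S)$ when $S\ne0$. A least squares solution of \eqref{se} is a minimizer of $\|AX+XB-C\|_F$.

\begin{assumption}\label{ass}
The graph $\G$ is undirected and $k$-connected for some $k\ge1$.
\end{assumption}

For $k=1$ this is the assumption of \cite{deng}. We compare algorithms within the following class.

\begin{definition}\label{def:solver}
In a \emph{linear distributed flow}, agent $i$ has a state $z_i\in\R^{s_i}$, sends $y_{ij}=P_{ij}z_i$ to each $j\in\N_i$, and runs
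\begin{equation}\label{model}
\dot z_i=M_iz_i+\sum_{j\in\N_i}G_{ij}y_{ji}+N_ic_i,\qquad
\vc(X_i)=O_iz_i+\sum_{j\in\N_i}O_{ij}y_{ji}+J_ic_i .
\end{equation}
The matrices with first index $i$ are constant in time and have fixed sizes. They may depend arbitrarily on $(A_i,B_i)$, the graph and the block sizes. The flow is a \emph{solver} if, whenever $S$ is nonsingular and $z(0)=0$, every output $X_i(t)$ converges to the solution of \eqref{se} for every $C$.
\end{definition}

Algorithms 1 and 2 of \cite{deng} are solvers in which the messages and outputs are parts of the state. Definition \ref{def:solver} also allows them to be linear functions of the locally available signals, and we use this freedom. There is still only one exchange, and nothing is relayed instantaneously. The weak convergence requirement makes the lower bounds stronger; our algorithms satisfy much more.

Two transformations prepare the design. The first adapts the splitting of \cite{deng}. For $Z\in\R^{m\times r}$, let $Z^{(i)}$ be its $i$-th row block and $Z_i$ its $i$-th column block. Let $p=\lceil 2mr/k\rceil$, and let $u\in\R^{kp}$ consist of $\vc(X)$, $\vc(Z)$ and $kp-2mr$ padding entries. Define
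\[
H_iu=\col\{\vc(A_iX-Z^{(i)}),\,\vc(XB_i+Z_i)\},\qquad b_i=\col\{0,c_i\}\in\R^{q_i},
\]
and stack these into $H$ and $b$. Agent $i$ knows $H_i$ and $b_i$. We have
\begin{equation}\label{split}
\|Hu-b\|^2=\|AX-Z\|_F^2+\|XB+Z-C\|_F^2\ge\tfrac12\|AX+XB-C\|_F^2,
\end{equation}
with equality when $2Z=AX-XB+C$. Hence the $X$-part of any minimizer of $\|Hu-b\|$ is a least squares solution of \eqref{se}.

The second transformation replaces the consensus constraint.

\begin{definition}\label{def:code}
A \emph{code} of dimension $k$ with widths $w_i\ge0$ consists of matrices $K$, $E$ and $D_1,\dots,D_n$. Here $K$ and each $D_i$ have $w(\V)$ columns, of which $w_j$ belong to agent $j$, and the rows of $K$ are divided among the agents, with at most $w_i$ in the block $K_i$ of agent $i$. We require that
\begin{enumerate}
\item[(C1)] $K$ has full row rank and $\ker K=\im E$;
\item[(C2)] $D_iE=I_k$ for every $i$;
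\item[(C3)] the column blocks $K_{ij}$ of $K_i$ and $D_{ij}$ of $D_i$ vanish for $j\notin\bar\N_i$.
\end{enumerate}
\end{definition}

Thus $E$ encodes, $K$ checks, and $D_i$ decodes, and the last two operations are local. Consensus is the case $k=w_i=1$ with $E$ the all-ones vector. The first part of the next lemma is essentially the general position theorem of \cite{llw}; we include a proof.

\begin{lemma}\label{lem:code}
(i) Under Assumption \ref{ass}, let $K$ consist of rows $k+1,\dots,n$ of the Laplacian. For almost all positive edge weights, $K$ is part of a code of dimension $k$ with all widths equal to one.

(ii) More generally, a code of dimension $k$ with integer widths $w_i\ge1$ exists whenever $w(\V)\ge k$ and $w(\Sigma)\ge k$ for every separator $\Sigma$.
\end{lemma}

\emph{Proof:} (i) We use only that $\G$ has at least $k$ vertices and no separator with fewer than $k$. Since $\G$ is connected, the principal submatrix of the Laplacian on $\{k+1,\dots,n\}$ is positive definite. So $K$ has full row rank, and there is a unique $E$ with $KE=0$ whose first $k$ rows form $I_k$. This gives (C1).

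Fix $\mathcal T\subset\V$ with $|\mathcal T|=k$, and let $I_{\mathcal T}$ select the coordinates in $\mathcal T$. The matrix $E_{\mathcal T}=I_{\mathcal T}E$ is singular exactly when $\det\col\{K,I_{\mathcal T}\}=0$. This determinant is a polynomial in the weights, and we show that it is not identically zero.

By Menger's theorem, there are $k$ disjoint paths, possibly trivial, from $\{1,\dots,k\}$ to $\mathcal T$. Extend them to a spanning forest with one tree for each path. Give the forest edges weight one and all other edges weight zero. If $Kx=0$, then on each tree the Laplacian of $x$ vanishes except possibly at one vertex. Its entries sum to zero on the tree, so it vanishes there too, and $x$ is constant on the tree. Every tree meets $\mathcal T$, so $I_{\mathcal T}x=0$ forces $x=0$.

Consequently, for almost all weights, all the matrices $E_{\mathcal T}$ are nonsingular. Also $|\bar\N_i|\ge k$, since either $\bar\N_i=\V$ or $\N_i$ is a separator. Choose any $k$-element set $\mathcal T_i\subset\bar\N_i$ and put $D_i=E_{\mathcal T_i}^{-1}I_{\mathcal T_i}$. Then (C2) and (C3) hold.

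(ii) Replace each agent $i$ by a clique of $w_i$ copies, and join all copies of adjacent agents. If fewer than $k$ copies are deleted, the agents that lose all their copies form neither $\V$ nor a separator, so the remaining graph is connected. Apply the proof of (i) to the new graph. Give agent $i$ the rows and columns of its copies and the decoder of one of them. \hfill$\Box$

In the algorithms, $K$, $E$ and $D_i$ stand for their Kronecker products with $I_p$. This preserves (C1)--(C3), norms and $\sigma_+$.

\section{The Cases of Least Squares Solution and Exact Solution}\label{sec:ls}

\subsection{Least Squares Solution Case}

\subsubsection{Optimization Model}
Fix a code of dimension $k$. Agent $i$ holds a share $x_i\in\R^{w_ip}$. Put
\[
x=\col\{x_1,\dots,x_n\},\qquad D=\col\{D_1,\dots,D_n\},\qquad F=\col\{H_1D_1,\dots,H_nD_n\}.
\]
By (C2), $FE=H$. Hence the substitution $x=Eu$ shows that minimizing $\|Hu-b\|$ is equivalent to
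\begin{equation}\label{opt}
\min_x\ \tfrac12\|Fx-b\|^2\qquad\text{s.t.}\quad Kx=0 .
\end{equation}

\subsubsection{Distributed Algorithm}
The usual augmented Lagrangian flow for \eqref{opt} contains $F^\top Fx$ and $K^\top Kx$, which involve agents two hops apart. We avoid both terms by passing the residuals through first-order filters. Besides $x_i$, agent $i$ keeps a multiplier $\lambda_i$ and a filter state $\xi_i$, each with one entry per row of $K_i$, and a filter state $v_i\in\R^{q_i}$.

\begin{algorithm}[h]
\caption{Coded flow for the least squares solution case}\label{alg:ls}
Fix $\gamma>0$ and any initial state. Agent $i$ decodes $u_i=\sum_{j\in\bar\N_i}D_{ij}x_j$, outputs the $X$-part $X_i$ of $u_i$, and runs
\begin{equation}\label{flow}
\left\{\begin{aligned}
\dot x_i&=-\textstyle\sum_{j\in\bar\N_i}\big[D_{ji}^\top H_j^\top v_j+K_{ji}^\top(\lambda_j+\xi_j)\big],\\
\dot\lambda_i&=\textstyle\sum_{j\in\bar\N_i}K_{ij}x_j,\\
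\dot\xi_i&=-\gamma\xi_i+\textstyle\sum_{j\in\bar\N_i}K_{ij}x_j,\\
\dot v_i&=-\gamma v_i+H_iu_i-b_i .
\end{aligned}\right.
\end{equation}
\end{algorithm}

Agent $j$ sends to agent $i$ its share $x_j$ and the bracketed vector. Both depend only on the state and data of agent $j$, so \eqref{flow} has the form \eqref{model}. With $z=(x,\lambda,\xi,v)$, the whole network obeys
\begin{equation}\label{compact}
\dot x=-F^\top v-K^\top(\lambda+\xi),\quad \dot\lambda=Kx,\quad \dot\xi=-\gamma\xi+Kx,\quad \dot v=-\gamma v+Fx-b .
\end{equation}

\begin{lemma}\label{lem:eq}
A point $x$ is the first component of an equilibrium of \eqref{compact} if and only if $x=Eu$ for a minimizer $u$ of $\|Hu-b\|$. Two equilibria differ by $(x,0,0,0)$ with $x\in\ker K\cap\ker F$, and every such difference occurs.
\end{lemma}

\emph{Proof:} The equilibrium equations say that $x=Eu$, $\xi=0$, $\gamma v=Hu-b$ and $F^\top v=-K^\top\lambda$. The last equation is solvable for $\lambda$ exactly when $E^\top F^\top v=0$, that is, when $H^\top(Hu-b)=0$. Minimizers form a coset of $\ker H$, so $v$ is unique. Then $\lambda$ is unique by (C1), and $E(\ker H)=\ker K\cap\ker F$. \hfill$\Box$

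To state the rate, put
\begin{equation}\label{tau}
\theta=\|FK^+\|,\qquad \nu=\min\Big\{\sigma_+(K),\frac{\sigma_+(H)}{\|E\|}\Big\},\qquad \tau=\frac{5(1+\theta^2)}{\gamma}+\frac{2\gamma}{\nu^2}.
\end{equation}
If $K$ has no rows, we read $\theta=0$ and $\sigma_+(K)=\infty$.

\begin{theorem}\label{thm:ls}
For every code, every $\gamma>0$ and all $A,B,C$, Algorithm \ref{alg:ls} has the following properties.
\begin{enumerate}
\item[(i)] Agent $i$ has at most $3w_ip+q_i$ states. Under Assumption \ref{ass} and with the code of Lemma \ref{lem:code}(i), it has at most
\[
3\lceil 2mr/k\rceil+m_ir+mr_i
\]
states and sends at most $2\lceil 2mr/k\rceil$ scalars to each neighbor.
\item[(ii)] Every equilibrium is Lyapunov stable. If $z^\infty$ is the equilibrium nearest to $z(0)$, then
\begin{equation}\label{rate}
\|z(t)-z^\infty\|\le\sqrt3\,e^{-t/(3\tau)}\|z(0)-z^\infty\|,\qquad t\ge0 .
\end{equation}
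\item[(iii)] All outputs $X_i(t)$ converge exponentially to the same least squares solution of \eqref{se}.
\end{enumerate}
\end{theorem}

The proofs for this section are given in Subsection \ref{sub:proofs}.

In Lemma \ref{lem:code}(i), agent $i$ can write down $K_i$ from the weights of its own edges. Only $D_i$ depends on the rest of the graph, and it can be learned. Agents $i\le k$ set $\hat E_i$ equal to the $i$-th row of $I_k$. The others run
\begin{equation}\label{header}
\dot{\hat E}_i=-\sum_{j\in\N_i}a_{ij}(\hat E_i-\hat E_j),\qquad \hat E_i(0)\in\R^{1\times k}\ \text{arbitrary}.
\end{equation}
After exchanging these rows, agent $i$ stacks those indexed by $\mathcal T_i$ into $\hat E_{\mathcal T_i}$ and forms
\begin{equation}\label{decoder}
\hat D_i(t)=\big(\hat E_{\mathcal T_i}^\top\hat E_{\mathcal T_i}+e^{-t}I_k\big)^{-1}\hat E_{\mathcal T_i}^\top I_{\mathcal T_i}.
\end{equation}

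\begin{theorem}\label{thm:learn}
Under Assumption \ref{ass}, draw the edge weights independently from a density on $(0,\infty)$, and run Algorithm \ref{alg:ls} with $\hat D_i(t)$ in place of $D_i$. With probability one, for all data and all initial states, the outputs converge exponentially to a common least squares solution.
\end{theorem}

This time-varying version adds $k\le mr/k$ states per agent. Apart from its own edges, an agent needs to know only the lower bound $k$ on the connectivity.

The next result shows what a choice of gains achieves. Multiplying $K$ by a positive scalar, or $E$ by a positive scalar and the $D_i$ by its inverse, preserves Definition \ref{def:code}. So every code can be \emph{normalized}, without reference to the data, to satisfy $\|E\|\le1$ and $\sigma_+(K)\ge2\|D\|$.

\begin{theorem}\label{thm:rate}
Suppose $\|A\|,\|B\|\le1$, $S\neq0$ and $0<\gamma\le\sigma$.
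\begin{enumerate}
\item[(i)] For every normalized code, \eqref{rate} holds with exponent $1/(3\tau)\ge\gamma/126$. In particular, $\gamma=\sigma$ gives the rate $\sigma/126$ on every graph.
\item[(ii)] Under Assumption \ref{ass}, there is a normalized code for which agent $i$ has $O(mr\log n/k)+q_i$ states and the system matrix of \eqref{compact} has norm $O(n^{5/2})$.
\end{enumerate}
\end{theorem}

\subsection{Exact Solution Case}

If \eqref{se} has a solution, the multiplier can be omitted.

\begin{algorithm}[h]
\caption{Coded flow for the exact solution case}\label{alg:ex}
Run \eqref{flow} with the variables $\lambda_i$ and their equations deleted.
\end{algorithm}

\begin{theorem}\label{thm:ex}
Suppose \eqref{se} has a solution. For every code, every $\gamma>0$ and every initial state, Algorithm \ref{alg:ex} converges exponentially, and all outputs tend to the same solution of \eqref{se}. With the code of Lemma \ref{lem:code}(i), agent $i$ has at most $2\lceil 2mr/k\rceil+q_i$ states.
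\end{theorem}

\subsection{Proofs of Theorems \ref{thm:ls}--\ref{thm:ex}}\label{sub:proofs}

\emph{Proof of Theorem \ref{thm:ls}:} Part (i) follows by counting. For (ii), let $(x,\lambda,\xi,v)$ now denote the deviation from an equilibrium. It satisfies \eqref{compact} with $b=0$. For $V=\frac12(\|x\|^2+\|\lambda\|^2+\|\xi\|^2+\|v\|^2)$, the coupling terms cancel and
\begin{equation}\label{Vdot}
\dot V=-\gamma(\|\xi\|^2+\|v\|^2).
\end{equation}
This proves stability.

Now take the equilibrium to be $z^\infty$. By Lemma \ref{lem:eq}, $x(0)$ is orthogonal to $\ker K\cap\ker F$. So is $x(t)$, since $\dot x\in\im F^\top+\im K^\top$. Let $\Pi=I-K^+K=EE^+$ be the orthogonal projector onto $\ker K$, and put
\[
x^0=\Pi x,\qquad x^1=K^+Kx,\qquad F_0=F\Pi=HE^+,\qquad Q=FK^+ .
\]
The space $\im F_0^+=\im F_0^\top$ is the orthogonal complement of $\ker K\cap\ker F$ in $\ker K$. Therefore
\[
KK^+=I,\qquad KF_0^+=0,\qquad FF_0^+=F_0F_0^+,\qquad F_0^+F_0x=x^0 .
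\]
For $y\in\im F_0=\im H$, we have $\sigma_+(H)\|y\|\le\|H^\top y\|=\|E^\top F_0^\top y\|\le\|E\|\|F_0^\top y\|$. Hence $\|F_0^+\|\le1/\nu$, and also $\|K^+\|\le1/\nu$.

Following the cross-term method of hypocoercivity \cite{villani}, define $\Phi=\Phi_1+\Phi_2$ by
\[
\Phi_1=x^\top K^+(\lambda-2\xi),\qquad \Phi_2=-x^\top F_0^+(v-Q\lambda).
\]
Since $\frac{d}{dt}(\lambda-2\xi)=2\gamma\xi-Kx$ and $\frac d{dt}(v-Q\lambda)=-\gamma v+F_0x$, we obtain
\begin{align*}
\dot\Phi_1&=-\|x^1\|^2-\|\lambda\|^2+\lambda^\top\xi+2\|\xi\|^2-v^\top Q(\lambda-2\xi)+2\gamma(x^1)^\top K^+\xi,\\
\dot\Phi_2&=-\|x^0\|^2+v^\top F_0F_0^+(v-Q\lambda)+\gamma(x^0)^\top F_0^+v .
\end{align*}
As $F_0F_0^+$ is an orthogonal projector,
\begin{align*}
\dot\Phi\le{}&-\|x\|^2-\|\lambda\|^2+2\|\xi\|^2+\|v\|^2+\|\lambda\|(\|\xi\|+2\theta\|v\|)\\
&+2\theta\|v\|\|\xi\|+\frac\gamma\nu\big(2\|x^1\|\|\xi\|+\|x^0\|\|v\|\big).
\end{align*}
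By Young's inequality, the last three terms are at most, respectively,
\[
\tfrac12\|\lambda\|^2+\|\xi\|^2+4\theta^2\|v\|^2,\qquad \|\xi\|^2+\theta^2\|v\|^2,\qquad \tfrac12\|x\|^2+\frac{2\gamma^2}{\nu^2}(\|\xi\|^2+\|v\|^2).
\]
Adding these and using \eqref{tau} gives
\begin{equation}\label{Phidot}
\dot\Phi\le-V+\gamma\tau(\|\xi\|^2+\|v\|^2).
\end{equation}

The ranges of $K^+$ and $F_0^+$ are orthogonal, and
\[
\|\lambda-2\xi\|^2+\|v-Q\lambda\|^2\le(6+\theta^2)(\|\lambda\|^2+\|\xi\|^2+\|v\|^2).
\]
Thus $|\Phi|\le\sqrt{6+\theta^2}\,V/\nu$. The arithmetic-geometric mean inequality gives $\tau\ge2\sqrt{10(1+\theta^2)}/\nu$, so $|\Phi|\le\tau V/2$. By \eqref{Vdot} and \eqref{Phidot}, the function $W=\tau V+\Phi$ satisfies
\[
\tfrac12\tau V\le W\le\tfrac32\tau V,\qquad \dot W\le-V\le-\frac{2W}{3\tau}.
\]
Hence $V(t)\le3e^{-2t/(3\tau)}V(0)$, which is \eqref{rate}.

For (iii), Lemma \ref{lem:eq} gives $x^\infty=Eu^*$ for a minimizer $u^*$ of $\|Hu-b\|$. By (C2), every $u_i(t)$ tends to $D_ix^\infty=u^*$ exponentially, and \eqref{split} completes the proof. \hfill$\Box$

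\emph{Proof of Theorem \ref{thm:learn}:} With probability one, the weights define the code of Lemma \ref{lem:code}(i). The error $\hat E-E$ in \eqref{header} is governed by the positive definite submatrix in that proof, so it decays exponentially. Since $E_{\mathcal T_i}$ is nonsingular, the continuous function $\hat D_i(t)$ tends to $D_i$ exponentially.

Let $M$ be the system matrix of \eqref{compact} and $z^*$ an equilibrium. The deviation $e=z-z^*$ satisfies
\[
\dot e=Me+f(t),\qquad f(t)=\Delta(t)(e+z^*),
\]
where $\|\Delta(t)\|$ decays exponentially. By \eqref{Vdot}, $\|e^{tM}\|\le1$. Gronwall's inequality shows that $e$ is bounded, so $f$ decays exponentially. By \eqref{rate}, $e^{tM}$ converges exponentially to the orthogonal projector $P$ onto $\ker M$. Variation of constants then shows that $e(t)$ converges exponentially to $P(e(0)+\int_0^\infty f)\in\ker M$. Thus $z(t)$ tends to an equilibrium of \eqref{compact}, and $\hat D_i(t)x(t)$ tends exponentially to the corresponding $u^*$. \hfill$\Box$

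\emph{Proof of Theorem \ref{thm:rate}:} (i) We have $\sigma\le2$ and $\|H\|\le2$. Hence $\|F\|\le2\|D\|$ and $\theta\le1$. Also $\|D\|\ge1$ by (C2), so $\sigma_+(K)\ge2$.

To bound $\sigma_+(H)$, take any $u$ and put $P_1=AX-Z$ and $P_2=XB+Z$. Write $X=X'+X''$ with $\vc(X')\in\ker S$ and $\vc(X'')\perp\ker S$. Then
\[
\sigma\|X''\|_F\le\|P_1+P_2\|_F\le\sqrt2\,\|Hu\| .
\]
The pair $(X',AX')$, with any padding, lies in $\ker H$. It differs from $(X,Z)$ by $(X'',AX''-P_1)$. Therefore
\[
\mathrm{dist}(u,\ker H)\le\sqrt2\,\|X''\|_F+\|P_1\|_F\le(2/\sigma+1)\|Hu\|\le(4/\sigma)\|Hu\| .
\]
So $\nu\ge\sigma/4$, and $\tau\le10/\gamma+32\gamma/\sigma^2\le42/\gamma$.

(ii) Take the sets $\mathcal C_1,\dots,\mathcal C_k$ of Lemma \ref{lem:cgk}, each with a rooted spanning tree. We describe the code before its product with $I_p$. Agent $j$ has one coordinate $x_{\ell j}$ for each $\mathcal C_\ell$ containing it, so $w_j=O(\log n)$. If $j$ has parent $j'$ in tree $\ell$, it owns the check $2n^2(x_{\ell j}-x_{\ell j'})$. Column $\ell$ of $E$ equals $n^{-1/2}$ on the coordinates of $\mathcal C_\ell$ and zero elsewhere. Row $\ell$ of $D_i$ reads $n^{1/2}x_{\ell j}$ for one $j\in\mathcal C_\ell\cap\bar\N_i$.

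Conditions (C1)--(C3) hold, with $\|E\|\le1$ and $\|D\|\le n$. The incidence matrix of each tree has norm at most $\sqrt n$. Summing along paths from the root gives it a right inverse with entries in $\{0,1\}$, hence of norm at most $n$. Thus $\sigma_+(K)\ge2n\ge2\|D\|$ and $\|K\|\le2n^{5/2}$. Finally $\|F\|\le2n$, $\gamma\le2$ and $p\le3mr/k$, which give the stated bounds. \hfill$\Box$

\emph{Proof of Theorem \ref{thm:ex}:} Put $\tilde F=\col\{K,F\}$, $\tilde b=\col\{0,b\}$ and $y=\col\{\xi,v\}$. The flow is
\[
\dot x=-\tilde F^\top y,\qquad \dot y=-\gamma y+\tilde Fx-\tilde b .
\]
By \eqref{split}, $\tilde Fx^*=\tilde b$ for some $x^*$, so $\ddot x+\gamma\dot x+\tilde F^\top\tilde F(x-x^*)=0$. The component of $x$ in $\ker\tilde F$ is constant because $\dot x\in\im\tilde F^\top$. Along each eigenvector of $\tilde F^\top\tilde F$ with positive eigenvalue, $x-x^*$ is a damped oscillator. Hence $x$ converges exponentially to a solution of $\tilde Fx=\tilde b$, and then $y\to0$ exponentially. The limit of $x$ is $Eu^*$ with $Hu^*=b$, and every agent decodes $u^*$. \hfill$\Box$

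\section{Regularization Case}\label{sec:reg}

The saving extends to penalties that are sums over row blocks, such as the $l_1$-norm, the row-wise $l_{2,1}$-norm and the squared Frobenius norm. Consider
\begin{equation}\label{reg}
\min_X\ \tfrac12\|AX+XB-C\|_F^2+\alpha\sum_{i=1}^ng_i(R_i u),\qquad \alpha>0,
\end{equation}
where $R_iu=\vc(X^{(i)})$ is the $i$-th row block of $X$, and $g_i$ is a finite convex function known to agent $i$. Let $\varphi_i=\alpha g_i/(2\gamma)$, with convex conjugate $\varphi_i^*$.

\begin{algorithm}[h]
\caption{Coded flow for the regularization case}\label{alg:reg}
Run \eqref{flow} with $H_j^\top v_j$ replaced by $H_j^\top v_j+R_j^\top\eta_j$, where $\eta_i,\zeta_i\in\R^{m_ir}$ obey
\[
\dot\eta_i\in R_iu_i-\partial\varphi_i^*(\eta_i)-(\eta_i-\zeta_i),\qquad \dot\zeta_i=\eta_i-\zeta_i,\qquad \eta_i(0)\in\mathrm{dom}\,\partial\varphi_i^* .
\]
\end{algorithm}

\begin{theorem}\label{thm:reg}
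Suppose \eqref{reg} has a minimizer. For every code and every $\gamma>0$, each trajectory of Algorithm \ref{alg:reg} converges to a Lyapunov stable equilibrium, and all outputs tend to the same minimizer of \eqref{reg}. Agent $i$ has $2m_ir$ more states than in Algorithm \ref{alg:ls}.
\end{theorem}

\emph{Proof:} As in Lemma \ref{lem:eq}, the equilibria correspond to the solutions of
\[
\gamma^{-1}H^\top(Hu-b)+\sum_iR_i^\top\eta_i=0,\qquad \eta_i\in\partial\varphi_i(R_iu),
\]
with $x=Eu$, $\xi=0$ and $\zeta=\eta$. These are the optimality conditions for $\frac1{2\gamma}\|Hu-b\|^2+\sum_i\varphi_i(R_iu)$. By \eqref{split}, minimizing this function over $Z$ gives $1/(2\gamma)$ times the objective in \eqref{reg}. So an equilibrium $z^*$ exists, and every equilibrium decodes to a minimizer.

The flow has the form $\dot z\in-\mathcal Az$, where $\mathcal A$ is a monotone affine map plus a subdifferential. Thus $\mathcal A$ is maximal monotone, and Lemma \ref{lem:brezis} gives stability and boundedness. For $V=\frac12\|z-z^*\|^2$, monotonicity yields
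\[
\dot V\le-\gamma\|\xi\|^2-\gamma\|v-v^*\|^2-\|\eta-\zeta\|^2\quad\text{almost everywhere}.
\]
Let $\bar z$ be a limit point of a trajectory. It lies in $\mathrm{dom}\,\mathcal A$, by Lemma \ref{lem:brezis} and the closedness of the graph of $\mathcal A$. By continuous dependence, $V$ is constant along the solution from $\bar z$. Hence $\xi=0$, $v=v^*$ and $\eta=\zeta$ along that solution. It follows that $Kx=0$ and that $\lambda$, $\zeta$ and $\eta$ are constant. Then $\dot x$ is constant, and it is zero by boundedness. So $\bar z$ is an equilibrium. The distance from the original trajectory to $\bar z$ is nonincreasing, and therefore tends to zero. \hfill$\Box$

\section{Minimal State Dimension}\label{sec:lower}

We now show that the size of Algorithm \ref{alg:ls} cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $\G$ be connected, and consider any solver in the sense of Definition \ref{def:solver}, with state dimensions $s_1,\dots,s_n$.
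\begin{enumerate}
\item[(i)] Every separator $\Sigma$ satisfies $s(\Sigma)\ge mr/2$.
\item[(ii)] Every agent satisfies $s_j\ge mr_j$ and $s_j\ge m_jr/2$.
\item[(iii)] The bounds \eqref{headline} hold for $s^*$, the minimum of $\max_is_i$ over all solvers.
\item[(iv)] There is a code for which Algorithm \ref{alg:ls} has at most $15s_i$ states at every agent $i$.
\end{enumerate}
\end{theorem}

\emph{Proof:} Fix $A,B$ with $S$ nonsingular, and write the flow as $\dot z=Mz+Nc$. Let $U$ be a nonempty proper subset of $\V$, let $\partial U$ be the set of agents outside $U$ with a neighbor in $U$, and fix $i\in U$. Let $T(\omega)$ be the transfer matrix from $c$ to $\vc(X_i)$. The response to every constant $c$ converges to $S^{-1}c$, so the final value theorem gives
\begin{equation}\label{fvt}
\lim_{\omega\downarrow0}T(\omega)=S^{-1}.
\end{equation}

For all but finitely many $\omega$, the vector $\hat z=(\omega I-M)^{-1}Nc$ is defined and satisfies
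\[
\hat z_U=(\omega I-M_{UU})^{-1}\big(N_Uc_U+M_{U,\partial U}\hat z_{\partial U}\big).
\]
The output $T(\omega)c$ is a linear function of $\hat z_U$, $\hat z_{\partial U}$ and $c_i$. Collecting the terms that contain $\hat z_{\partial U}$ gives
\begin{equation}\label{decomp}
T(\omega)=T_0(\omega)+T_1(\omega),\qquad \mathrm{rank}\,T_1(\omega)\le s(\partial U).
\end{equation}
Here $T_0(\omega)$ is built only from matrices of agents in $U$, and $T_0(\omega)c=0$ whenever $c_U=0$.

Restrict \eqref{decomp} to the subspace $c_U=0$, which has dimension $m(r-r(U))$. The limit $S^{-1}$ is injective on it, and rank cannot increase in a limit. Hence
\begin{equation}\label{cut}
s(\partial U)\ge m\big(r-r(U)\big).
\end{equation}

(i) Removing $\Sigma$ leaves at least two components, and one of them, $U$, has $r(U)\le r/2$. Since $\partial U\subset\Sigma$, the claim follows from \eqref{cut}.

(ii) Take $U=\V\setminus\{j\}$, so that $\partial U=\{j\}$. Then \eqref{cut} gives $s_j\ge mr_j$. For the second bound, compare $(A,B)=(I_m,I_r)$ with $(A',B')=(I_m+\Pi_j,I_r)$, where $\Pi_j$ is the diagonal projector onto the rows of agent $j$. These data differ only at agent $j$, so they have the same $T_0$. By \eqref{fvt} and \eqref{decomp},
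\[
2s_j\ge\mathrm{rank}\big(S^{-1}-S'^{-1}\big)=\mathrm{rank}\big(\tfrac16I_r\otimes\Pi_j\big)=m_jr .
\]

(iii) By (ii), $q_j\le3s_j$ and $s(\V)\ge mr$. If $\G$ is not complete, it has a separator of size $\kappa$, and (i) gives $\max_is_i\ge mr/(2\kappa)$. If $\G$ is complete, then $\max_is_i\ge mr/n\ge mr/(2\kappa)$. The upper bound is Theorem \ref{thm:ls} with $k=\kappa$.

(iv) Put $w_i=4s_i$. Then $w(\V)\ge2mr$, and $w(\Sigma)\ge2mr$ for every separator. Lemma \ref{lem:code}(ii) gives a code of dimension $2mr$ with these widths, for which $p=1$. By Theorem \ref{thm:ls}, agent $i$ has at most $12s_i+q_i\le15s_i$ states. \hfill$\Box$

\begin{remark}
The proof of \eqref{cut} uses a single pair $(A,B)$. So (i) and the bound $s_j\ge mr_j$ remain true if every agent knows $A$ and $B$ in full. Part (iv) also shows that singular equations, arbitrary initial states and exponential convergence together cost only a constant factor over the weak requirement of Definition \ref{def:solver}.
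\end{remark}

\section{Discussions and Examples}\label{sec:disc}

Table \ref{tab} compares the state dimensions. Algorithm \ref{alg:ls} is smaller than the least squares flow of \cite{deng} for every $k\ge2$. The variant in Remark \ref{rem:lss} is smaller for every $k\ge1$.

\begin{table}[h]
\centering
\caption{States of agent $i$ on a $k$-connected graph, $q_i=m_ir+mr_i$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Case & Deng, Zeng and Hong \cite{deng} & This paper\\
\hline
Least squares & $4mr+q_i+m_ir$ & $3\lceil2mr/k\rceil+q_i$\\
Least squares, Remark \ref{rem:lss} & $4mr+q_i+m_ir$ & $2\lceil2mr/k\rceil+q_i$\\
Exact solution & $3mr+q_i$ & $2\lceil2mr/k\rceil+q_i$\\
Separable regularization & $4mr+q_i+m_ir$ & $3\lceil2mr/k\rceil+q_i+2m_ir$\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:lss}
With a centrally designed code, $\xi$ can be removed. Let $L$ be the Gram matrix of the vectors in Lemma \ref{lem:lss}; for $k=1$ the Laplacian also works. Then $L\succeq0$ is supported on $\G$ and has a $k$-dimensional kernel. A kernel vector with $k$ zero entries is zero, so a basis $E$ of $\ker L$ has local decoders $D_i$. With $L$ replaced by $L\otimes I_p$, consider
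\[
\dot x=-F^\top v-L(x+\lambda),\qquad\dot\lambda=Lx,\qquad\dot v=-\gamma v+Fx-b .
\]
As in Lemma \ref{lem:eq}, equilibria exist and decode to least squares solutions. Half the squared distance to an equilibrium has derivative $-x^\top Lx-\gamma\|v-v^*\|^2$. On an invariant set where this vanishes, $v$, $\lambda$ and hence $\dot x$ are constant, so $\dot x=0$ by boundedness. Every limit point is thus a stable equilibrium. Each trajectory therefore converges, and does so exponentially because the flow is linear and time-invariant.
\end{remark}

The next result compares the rates. Any flow can be sped up by multiplying all its gains. The point of Theorem \ref{thm:rate} is that its gains remain bounded as $\sigma\to0$, as do those of \cite{deng}.

\begin{proposition}
Let $S\ne0$ and $C=0$. Suppose Algorithm 1 of \cite{deng} satisfies $\|z(t)-z^\infty\|\le\beta e^{-\rho t}\|z(0)-z^\infty\|$ for all initial states, where $z^\infty$ is the limit of $z(t)$. Then $\rho\le\beta\sigma^2/n$, whatever the graph and its weights.
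\end{proposition}

\emph{Proof:} Choose $X$ with $\|X\|_F=1$ and $S^\top S\,\vc(X)=\sigma^2\vc(X)$, and put $\Gamma=AX+XB$. In the notation of \cite{deng}, start from
\[
X_i=X,\qquad Y_i=A_iX,\qquad Z=AX,\qquad \Theta_i=\Gamma,\qquad \Upsilon_i=\Gamma^{(i)} .
\]
Then $\dot Y$, $\dot Z$, $\dot W$, $\dot\Lambda$ and $\dot\Upsilon$ vanish at $t=0$. Moreover,
\[
\sum_i\dot\Theta_i=0,\qquad \sum_i\dot X_i=-A^\top\Gamma-\Gamma B^\top=-\sigma^2X .
\]
The range of the Laplacian is the zero-sum subspace. So $W$ and $\Lambda$ can be chosen to make $\dot\Theta_i=0$ and $\dot X_i=-\sigma^2X/n$ for every $i$. This gives $\|\dot z(0)\|=\sigma^2/\sqrt n$.

Since $C=0$, the function $\dot z(t)$ is itself a trajectory, with limit zero. Integrating its bound gives $\|z(0)-z^\infty\|\le\beta\sigma^2/(\rho\sqrt n)$. On the other hand, the limit of each $\vc(X_i)$ lies in $\ker S$, which is orthogonal to $\vc(X)$. So $\|z(0)-z^\infty\|\ge\sqrt n$, and the claim follows. \hfill$\Box$

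\begin{example}
On the cycle $1,2,\dots,n$ with unit weights and $k=2$, we have $p=mr$. At equilibrium, agent $1$ holds $X$, and agent $i\ge2$ holds the single matrix
\[
\frac{i-2}{n-1}X+\frac{n+1-i}{n-1}Z .
\]
Any two of these shares determine both $X$ and $Z$.
\end{example}

\begin{example}
Let $m=r=1000$ and $n=100$, with equal blocks and $\kappa=50$. The least squares flow of \cite{deng} uses $4{,}030{,}000$ states per agent. Algorithm \ref{alg:ls} uses at most $140{,}000$, and Remark \ref{rem:lss} uses $100{,}000$. By Theorem \ref{thm:lower}, every solver needs at least $10{,}000$.
\end{example}

These counts concern dynamic states. With Lemma \ref{lem:code}(i), an agent also stores its data, its edge weights and $k^2$ decoder entries, a number independent of $m$ and $r$. The output $X_i$ is read from the neighboring shares and need not be stored.

\section{Conclusions}\label{sec:con}

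For the row-column partition of the Sylvester equation, the state dimension required by a linear distributed flow is $\Theta(mr/\kappa+q)$ on every connected graph. A coded flow attains this order while converging exponentially to a least squares solution from any initial state.

Three questions remain open here. First, we have no bound on the conditioning of the random code, so the gains that normalize it may be large. Theorem \ref{thm:rate}(ii) gives polynomial gains at the price of a factor $\log n$ in the state dimension, and we do not know whether that price is necessary. Second, the lower bounds concern linear time-invariant flows and do not cover nonlinear or time-multiplexed schemes. Third, Theorem \ref{thm:reg} does not include nonseparable penalties such as the nuclear norm, which \cite{deng} handles with full copies of $X$.

\end{document}
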